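# A Short Regret Analysis for Cascading Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cascading reinforcement learning (RL), an agent shows an ordered list of items, and the clicked item determines both the reward and the next state. Du, Srikant and Chen (2024) introduce this model and give a $\tilde O(H\sqrt{HSNK})$ regret bound for their algorithm $\mathtt{CascadingVI}$. We give a much shorter proof, built from one coupling, one supermartingale and one recursion. The only outside result it uses is the empirical Bernstein inequality. The leading term has the same order, and the lower-order term has smaller order and no longer depends on the list length.

We also identify a hypothesis that the original proof uses without stating it: some click must be worth at least as much as no click. Without it, $\mathtt{CascadingVI}$ can have linear regret. We prove the bound for the original algorithm under this hypothesis, and for every instance after a one-line repair.

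## 1 Introduction

Cascading bandits (Kveton et al., 2015; Combes et al., 2015) model a user who reads a list from the top and stops at the first attractive item. Du et al. (2024) add a user state that changes with each click. Their main theorem bounds the regret of $\mathtt{CascadingVI}$ by $\tilde O(H\sqrt{HSNK})$ with high probability, for $S$ states, $N$ items and $K$ episodes of length $H$.

Their proof takes seventeen lemmas, including those for the planning oracle. It traps the optimal value between an optimistic and a pessimistic estimate, and then controls the accumulated squared gap between the two. We show that this second-order analysis is unnecessary. The bonus is optimistic without any help from the pessimistic estimate, and a crude upper bound on the bonus already gives the claimed rate.

This paper makes three contributions.

- We derive the correctness of the oracle, and the monotonicity and smoothness of list values, from a single coupling.
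- We prove the regret bound with one recursion, keeping the original bonuses and confidence parameter. About the pessimistic estimate we use only that it lies in $[0,H]$.
- We show that the theorem as printed fails on a three-state instance, and give a one-line repair. The same proof covers the original algorithm under its implicit hypothesis and the repaired algorithm with no hypothesis.

## 2 Related Work

**Cascading bandits and cascading RL.** The model, oracle, algorithm and regret rate are due to Du et al. (2024), whose proof is the only earlier one we know. Vial et al. (2022) show that variance-aware bonuses remove the list length from the leading regret term of cascading bandits. Like Du et al., we exploit this through the fact that click probabilities sum to one. Lemma 1(i) is a weighted form of the triggering-probability smoothness of Wang and Chen (2017).

**Provably efficient RL.** Du et al. follow the two-sided analysis of Zanette and Brunskill (2019). We combine lighter tools from the same literature. The recursion with factor $1+1/H$ comes from Azar et al. (2017). Zhang et al. (2021) observe that the surplus of an optimistic value can pay for the error in its variance, which is the idea behind Lemma 5. Lee and Oh (2025) separate confidence widths into a variance term and a multiple of $1/n$, as Lemma 6 does. Lemma 4 is a variant of the count supermartingale of Dann et al. (2017); see also the visitation bounds of Efroni et al. (2021).

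## 3 Problem Formulation

There are $S$ states, $N$ regular items and a virtual item $a_\bot$ that stands for no click. A *list* consists of between $1$ and $m$ distinct regular items followed by $a_\bot$. Let $\mathcal A$ be the set of lists.

In state $s$, the user examines the list in order, clicks an examined item $a$ independently with probability $q(s,a)$, and stops at the first click. That click gives a known reward $r(s,a)\in[0,1]$ and a next state drawn from $p(\cdot|s,a)$. We have $q(s,a_\bot)=1$ and $r(s,a_\bot)=0$. The agent knows neither $q$ nor $p$. Each episode starts in $s_1$ and lasts $H$ steps.

An *attraction vector* $u$ gives each item a number in $[0,1]$, with $u(a_\bot)=1$. For real item weights $w$, define
$$
\rho_{A,u}(a):=\prod_{a'\text{ before }a\text{ in }A}(1-u(a')),\qquad f(A,u,w):=\sum_{a\in A}\rho_{A,u}(a)u(a)w(a),
$$
and $F(u,w):=\max_{A\in\mathcal A}f(A,u,w)$. Item $a$ is examined with probability $\rho_{A,u}(a)$. Exactly one item is clicked, so
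$$
\sum_{a\in A}\rho_{A,u}(a)u(a)=1. \tag{1}
$$
Both $f$ and $F$ are nondecreasing in $w$.

We omit the arguments $s,a$ when they are clear, and write $pV:=\sum_{s'}p(s'|s,a)V(s')$. A policy $\pi$ shows the list $\pi_h(s)$ in state $s$ at step $h$. With $V^\pi_{H+1}=V^*_{H+1}=0$, the Bellman equations are
$$
\begin{aligned}
w^\pi_h&:=r+pV^\pi_{h+1}, & V^\pi_h(s)&=f(\pi_h(s),q,w^\pi_h),\\
w^*_h&:=r+pV^*_{h+1}, & V^*_h(s)&=F(q,w^*_h).
\end{aligned}
$$
If episode $k$ uses policy $\pi^k$, the regret is $\mathcal R(K):=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big)$.

## 4 The Oracle for Cascading RL

### 4.1 Properties of List Values

Call $w$ *favorable* if $w(a)\ge w(a_\bot)$ for some regular item $a$.

**Lemma 1.** *Let $u$ and $q$ be attraction vectors.*

*(i) If $0\le w\le B$, then every list $A$ satisfies*
$$
f(A,u,w)-f(A,q,w)\le B\sum_{a\in A}\rho_{A,q}(a)\,|u(a)-q(a)|.
$$

*(ii) $F(u,w)$ is nondecreasing in $u$ if $w$ is favorable, and nonincreasing in $u$ otherwise.*

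**Remark.** The second case of (ii) arises because a list must contain a regular item, even when every click is harmful.

### 4.2 Oracle $\mathtt{BestPerm}$

Let $a_1,\dots,a_J$ be the items strictly heavier than $a_\bot$, sorted by nonincreasing weight. If $J=0$, the oracle of Du et al. returns the best list with one regular item. If $1\le J\le m$, it returns $(a_1,\dots,a_J,a_\bot)$. If $J>m$, it returns the list attaining $T[1][m]$. Here $T[i][0]=w(a_\bot)$, $T[i][\ell]=-\infty$ for $\ell>J-i+1$, and otherwise
$$
T[i][\ell]=\max\big\{T[i+1][\ell],\ u(a_i)w(a_i)+(1-u(a_i))\,T[i+1][\ell-1]\big\}.
$$

**Lemma 2 (Correctness of the Oracle).** *The list $\mathtt{BestPerm}(u,w)$ attains $F(u,w)$.*

Appendix A proves both lemmas.

## 5 Regret Minimization for Cascading RL

### 5.1 Algorithm $\mathtt{CascadingVI}$

Fix $\delta\in(0,1)$ and let $L:=\log(14KHSN/\delta)$. The counter $n^q(s,a)$ records the examinations of a regular item $a$ in state $s$. The counter $n^p(s,a)$ records the clicks on any item $a$ in state $s$. Let $\hat q,\hat p$ be the empirical estimates, and let $\hat\sigma(V)$ be the standard deviation of $V$ under $\hat p$. All are taken at the start of the current episode, whose index we usually omit.

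In each episode, the algorithm computes, for regular items,
$$
b^q:=\min\Big\{2\sqrt{\tfrac{\hat q(1-\hat q)L}{n^q}}+\tfrac{5L}{n^q},\,1\Big\},\qquad \bar q:=\min\{\hat q+b^q,1\},\qquad \underline q:=\max\{\hat q-b^q,0\}.
$$
It sets $\bar q=\underline q=1$ for $a_\bot$, and $\bar V_{H+1}=\underline V_{H+1}=0$. For $h=H,\dots,1$ and each state $s$, it performs four steps.

1. Set $\bar w_h:=r+\hat p\bar V_{h+1}+b^p$, where
$$
b^p:=\min\Big\{2\hat\sigma(\bar V_{h+1})\sqrt{\tfrac{L}{n^p}}+2\sqrt{\tfrac{\hat p[(\bar V_{h+1}-\underline V_{h+1})^2]\,L}{n^p}}+\tfrac{5HL}{n^p},\,H\Big\}.
$$
2. Set $u:=\bar q(s,\cdot)$. **Repair:** if $\bar w_h(s,\cdot)$ is not favorable, set $u:=\underline q(s,\cdot)$ instead.
3. Set $\pi_h(s):=\mathtt{BestPerm}(u,\bar w_h)$ and $\bar V_h(s):=\min\{f(\pi_h(s),u,\bar w_h),H\}$.
4. With $A=\pi_h(s)$, set
$$
\underline V_h(s):=\max\Big\{\sum_{a\in A}\rho_{A,\bar q}(a)\,\underline q(a)\,\big(r+\hat p\underline V_{h+1}-b^p\big)(a),\,0\Big\}.
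$$

It then plays $\pi$ for one episode. The *original* algorithm omits the repair in step 2.

We make two conventions explicit. At a zero count, the bonus equals its cap and the estimate is an arbitrary probability or distribution. Also, $\bar q$ and $\underline q$ are truncated to $[0,1]$. The pseudo-code of Du et al. does not show this truncation, but their oracle is specified only for attraction probabilities in $[0,1]$.

By construction, $0\le\bar V_h\le H$ and $0\le\bar w_h\le3H$. By (1), the coefficients in step 4 sum to at most one, so $0\le\underline V_h\le H-h+1$. The upper bound uses nothing else about step 4.

### 5.2 Theoretical Guarantee of Algorithm $\mathtt{CascadingVI}$

Consider the following condition on an instance:
$$
w_h^*(s,\cdot)\text{ is favorable for all }h\text{ and }s. \tag{C}
$$
It holds for cascading bandits, and whenever a missed click ends the session. Du et al. use it implicitly. Inequality (c) in their proof of optimism applies their monotonicity lemma to an optimal list, and that lemma requires every listed item to weigh at least as much as $a_\bot$.

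**Theorem 1 (Regret Upper Bound).** *Run the original algorithm on an instance satisfying (C), or the repaired algorithm on any instance. With probability at least $1-\delta$,*
$$
\mathcal R(K)\le 7100\Big(HL\sqrt{HSNK}+H^2S^2NL^2\Big).
$$

This is $\tilde O(H\sqrt{HSNK})$ in the sense of Du et al., who also suppress an additive term. Their proof ends with $O\big(HL\sqrt{HSNK}+\sqrt m\,H^{5/2}S^2NL^{5/2}\big)$. Up to absolute constants, which we have not optimized, the leading terms agree and our second term is smaller by a factor $\sqrt{mHL}$.

The proof is in Appendix B. It compares with the original as follows.

| Step | Du et al. (2024) | This paper |
|---|---|---|
| Oracle and monotonicity | Interchange argument and induction on products | One coupling |
| Concentration | Six inequalities | One inequality |
| Visitation | Four lemmas | One supermartingale |
| Pessimism and cumulative squared gap | Two recursions and a second-moment bound | Not needed |
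| Regret | Value difference lemma and four separate sums | One recursion |

**Necessity of the repair.** The original algorithm does not satisfy the bound on all instances. Appendix C proves the following statement, which the proof of Theorem 1 does not use.

**Proposition 1.** *There are an instance with $S=3$, $N=2$, $m=1$, $H=2$ and a constant $\varepsilon>0$ such that, for every fixed $\delta$, the original algorithm has $\Pr[\mathcal R(K)\ge\varepsilon K/2]\to1$ as $K\to\infty$.*

## 6 Conclusion

The regret bound for cascading RL needs no analysis of pessimistic values. Each step costs a small constant, plus a charge of order $1/n$ for each counter it increments, and these charges sum to a logarithm. When every click is harmful, optimism calls for lower confidence bounds on attraction. We do not treat best policy identification or the $\sqrt H$ gap to the lower bound.

# Appendix

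## A Proofs for Oracle $\mathtt{BestPerm}$

Draw independent uniform variables $U_a\in[0,1]$, and call $a$ *$u$-attractive* if $U_a\le u(a)$. Then $f(A,u,w)$ is the expected weight of the first $u$-attractive item of $A$.

Let $g(A,u,w)$ be the expected *largest* weight of a $u$-attractive item of $A$. Then $f\le g$, with equality if the weights are nonincreasing along $A$. The value $g$ ignores the order of the items. It cannot decrease when $u$ is raised or an item is added. It is unchanged when a regular item with $w(a)\le w(a_\bot)$ is deleted.

*Proof of Lemma 1.* (i) Suppose that the first $u$-attractive and the first $q$-attractive items differ, and let $a$ be the earlier one. Then no item before $a$ is $q$-attractive, and $U_a$ lies between $u(a)$ and $q(a)$. For a given $a$, this has probability $\rho_{A,q}(a)|u(a)-q(a)|$. The two weights differ by at most $B$, so a union bound gives (i).

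(ii) Let $w$ be favorable. Given a list $A$, delete the items lighter than $a_\bot$, insert a heaviest regular item if no regular item remains, and sort. The resulting list $A'$ has $f(A',u,w)=g(A',u,w)\ge g(A,u,w)$. Hence
$$
F(u,w)=\max_{A\in\mathcal A}g(A,u,w), \tag{2}
$$
which is nondecreasing in $u$.

If $w(a)\le w(a_\bot)$ for all $a$, then deleting every regular item but the first cannot lower the clicked weight. Hence
$$
F(u,w)=w(a_\bot)-\min_{a\ne a_\bot}u(a)\big(w(a_\bot)-w(a)\big), \tag{3}
$$
which is nonincreasing in $u$. ∎

*Proof of Lemma 2.* For $J=0$, use (3). For $J\ge1$, (2) and the properties of $g$ give an optimal list that is sorted and has exactly $\min\{J,m\}$ regular items, all among $a_1,\dots,a_J$. This settles $J\le m$.

For $J>m$, note that $f((a,A),u,w)=u(a)w(a)+(1-u(a))f(A,u,w)$ and $1-u(a)\ge0$. By backward induction on $i$, $T[i][\ell]$ is therefore the best value of a sorted list with $\ell$ regular items from $a_i,\dots,a_J$. ∎

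## B Proofs for Cascading RL with Regret Minimization

If $K<HS$, then $\mathcal R(K)\le HK\le H\sqrt{HSK}$ and Theorem 1 holds. We therefore assume $K\ge HS$.

### B.1 Concentration

We use Theorem 4 of Maurer and Pontil (2009), applied to both tails. Take $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, empirical mean $\hat\mu$ and empirical variance $\hat\sigma^2$ (normalized by $1/n$). For any $x>0$, with probability at least $1-4e^{-x}$,
$$
|\hat\mu-\mu|\le\sqrt{\frac{2\hat\sigma^2x}{n-1}}+\frac{7x}{3(n-1)}. \tag{4}
$$

To each pair $(s,a)$ we attach at most $H+S$ *test variables*:

- the click indicator, if $a$ is regular, with $n=n^q$ samples;
- the $S$ indicators of the next state $s'$, with $n=n^p$ samples;
- the variables $V_h^*(s')/H$ for $2\le h\le H$, with $n=n^p$ samples.

Let $\mathcal E$ be the event that, in every episode, every test variable with $n\ge1$ satisfies
$$
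|\hat\mu-\mu|\le2\hat\sigma\sqrt{L/n}+4L/n. \tag{5}
$$

**Lemma 3 (Concentration).** *We have $\Pr[\mathcal E]\ge1-\delta/3$. On $\mathcal E$, we have $\underline q\le q\le\bar q$, and every indicator test variable with $n\ge1$ satisfies*
$$
\hat\mu\le(1+1/H)\,\mu+12HL/n. \tag{6}
$$

*Proof.* Draw the successive click outcomes and next states of each pair in advance, as i.i.d. sequences. Fix a test variable and a sample size $n\le KH$. If $n\le7$, then (5) is trivial because $L>2$. If $n\ge8$, then $1/(n-1)\le8/(7n)$, so (4) with $x=3L/2$ implies (5).

There are at most $2SN$ pairs, and $H+S\le2HS\le2\sqrt{KHS}$. The total failure probability is thus at most
$$
4(KHSN)^{3/2}\cdot4e^{-3L/2}=16(\delta/14)^{3/2}\le\delta/3.
$$

The click indicator has $\hat\sigma^2=\hat q(1-\hat q)$, so (5) gives $\underline q\le q\le\bar q$. This is trivial at a zero count. Every indicator has $\hat\sigma^2\le\hat\mu$, so (5) and the AM–GM inequality give
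$$
\hat\mu-\mu\le\frac{\hat\mu}{H+1}+\frac{(H+5)L}{n}.
$$
Rearranging and using $(1+1/H)(H+5)\le12H$ proves (6). ∎

### B.2 Visitation

There are at most $3SN$ counters $n^q(s,a)$ and $n^p(s,a)$. For a counter $c$, let $n_k(c)$ be its value before episode $k$, and let $\nu_k(c)\in[0,H]$ be its increase during that episode. Write $\mathbb E_k$ for expectation given the first $k-1$ episodes.

**Lemma 4 (Visitation).** *With probability at least $1-\delta/3$, every counter $c$ satisfies*
$$
\sum_{k=1}^K\frac{\mathbb E_k[\nu_k(c)]}{n_k(c)+H}\le4L.
$$

*Proof.* Fix $c$. Put $X_k:=\nu_k/(n_k+H)\in[0,1]$, $x_k:=\mathbb E_k[X_k]$ and
$$
M_k:=\frac{H}{n_k+H}\exp\Big(\frac12\sum_{j<k}x_j\Big).
$$
Then $M_1=1$ and $M_{k+1}=M_ke^{x_k/2}/(1+X_k)$. Since $1/(1+X)\le1-X/2$ on $[0,1]$,
$$
\mathbb E_k[M_{k+1}]\le M_ke^{x_k/2}(1-x_k/2)\le M_k.
$$
By Markov's inequality, $M_{K+1}\le e^L$ except with probability at most $e^{-L}$. As $H/(n_{K+1}+H)\ge1/(K+1)\ge e^{-L}$, this gives $\sum_kx_k\le4L$. A union bound finishes the proof, since $3SNe^{-L}\le\delta/3$. ∎

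### B.3 Optimism

**Lemma 5 (Optimism).** *In either setting of Theorem 1, on $\mathcal E$, we have $\bar V_h\ge V_h^*$ in every episode and at every step.*

*Proof.* We use backward induction from $h=H+1$. Suppose that $D:=\bar V_{h+1}-V^*_{h+1}\ge0$. We first show $\bar w_h\ge w_h^*$, which is clear if $b^p=H$. Otherwise $n:=n^p\ge1$. Since $0\le D\le H$, the triangle inequality gives
$$
\hat\sigma(V^*_{h+1})\le\hat\sigma(\bar V_{h+1})+\hat\sigma(D)\le\hat\sigma(\bar V_{h+1})+\sqrt{H\,\hat pD}.
$$
By (5) and $2\sqrt{\hat pD\cdot HL/n}\le\hat pD+HL/n$,
$$
(p-\hat p)V^*_{h+1}\le2\hat\sigma(\bar V_{h+1})\sqrt{L/n}+\hat pD+5HL/n\le\hat pD+b^p.
$$
This rearranges to $w^*_h\le\bar w_h$.

Now apply Lemma 1(ii), monotonicity in $w$, and $\underline q\le q\le\bar q$:
$$
\begin{aligned}
\text{original algorithm, under (C):}\quad&F(\bar q,\bar w_h)\ge F(\bar q,w_h^*)\ge F(q,w_h^*),\\
\text{repaired algorithm:}\quad&F(u,\bar w_h)\ge F(q,\bar w_h)\ge F(q,w_h^*).
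\end{aligned}
$$
By Lemma 2, $\bar V_h(s)=\min\{F(u,\bar w_h),H\}\ge V_h^*(s)$. ∎

### B.4 Estimation Error

The following quantities appear only in the analysis:
$$
\lambda:=\max\Big\{\sqrt{\tfrac{HK}{SN}},\,HSL\Big\},\qquad\eta:=\frac L\lambda\le1,\qquad\psi(n):=\min\Big\{1,\frac\lambda n\Big\},
$$
with $\psi(0)=1$. For the current policy $\pi$, let $\Delta_h:=\bar V_h-V_h^\pi$. By Lemma 5, $\Delta_h\ge0$ on $\mathcal E$.

**Lemma 6 (Estimation Error).** *In either setting of Theorem 1, on $\mathcal E$, for every episode, step and state,*
$$
|u-q|\le4\eta q+36\,\psi(n^q)\quad\text{for regular items}, \tag{7}
$$
$$
\bar w_h-w_h^\pi\le(1+1/H)\,p\Delta_{h+1}+2H\eta+23H\,\psi(n^p)\quad\text{for all items}. \tag{8}
$$

*Proof.* Let $n$ be the relevant count and $\psi:=\psi(n)$. If $n\le\lambda$, then $\psi=1$, and the claims follow from $|u-q|\le1$ and $\bar w_h\le3H$. Let $n>\lambda$, so that $L/n=\eta\psi$ and $HSL/n\le\psi$.

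For (7), inequality (6) gives $\hat q\le2q+12\psi$. Hence
$$
b^q\le2\sqrt{\eta\hat q\,\psi}+5\psi\le\eta\hat q+6\psi\le2\eta q+18\psi,
$$
and $|u-q|\le\bar q-\underline q\le2b^q$.

For (8), put $D:=\bar V_{h+1}-V^*_{h+1}$, so that $0\le D\le\Delta_{h+1}\le H$. Then
$$
\bar w_h-w_h^\pi=p\Delta_{h+1}+\big[b^p+(\hat p-p)V^*_{h+1}\big]+(\hat p-p)D.
$$
A function with values in $[0,H]$ has standard deviation at most $H/2$, and $|\bar V_{h+1}-\underline V_{h+1}|\le H$. By (5), the bracket is therefore at most
$$
4H\sqrt{\eta\psi}+9H\psi\le2H\eta+11H\psi.
$$
Finally, apply (6) to each next state $s'$, multiply by $D(s')$ and sum:
$$
(\hat p-p)D\le\frac{pD}{H}+\frac{12H^2SL}{n}\le\frac{p\Delta_{h+1}}{H}+12H\psi.
$$
Adding these bounds proves (8). ∎

### B.5 Proof of Theorem 1

With probability at least $1-\delta$, the events of Lemmas 3 and 4 both hold. Assume that they do. Fix an episode $k$, a step $h$ and a state $s$, and let $A:=\pi_h^k(s)$ and $\rho:=\rho_{A,q}$. By Lemma 1(i),
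$$
\begin{aligned}
\Delta_h(s)&\le f(A,u,\bar w_h)-f(A,q,\bar w_h)+f(A,q,\bar w_h-w_h^\pi)\\
&\le3H\sum_{a\in A\setminus\{a_\bot\}}\rho(a)|u(a)-q(a)|+\sum_{a\in A}\rho(a)q(a)\big(\bar w_h-w_h^\pi\big)(a).
\end{aligned}
$$
Given that step $h$ starts in $s$, it increments $n^q(s,a)$ with probability $\rho(a)$, and $n^p(s,a)$ with probability $\rho(a)q(a)$. Let $Y_h$ be the sum of $\psi(n_k(c))$ over the counters $c$ incremented at step $h$. Substituting (7) and (8), and using (1), we get
$$
\Delta_h(s)\le14H\eta+\mathbb E_k\Big[108H\,Y_h+(1+1/H)\,\Delta_{h+1}(s_{h+1})\,\Big|\,s_h=s\Big].
$$
Unroll this recursion using $\Delta_{H+1}=0$ and $(1+1/H)^H\le e$. By Lemma 5,
$$
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le\Delta_1(s_1)\le e\Big(14H^2\eta+108H\sum_c\mathbb E_k[\nu_k(c)]\,\psi(n_k(c))\Big).
$$

Since $\lambda\ge H$, we have $\psi(n)\le2\lambda/(n+H)$. So Lemma 4 gives $\sum_k\mathbb E_k[\nu_k(c)]\,\psi(n_k(c))\le8\lambda L$ for each of the at most $3SN$ counters. Summing over $k$ and inserting the value of $\lambda$,
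$$
\mathcal R(K)\le e\Big(\frac{14H^2KL}{\lambda}+2592\,HSN\lambda L\Big)\le7100\Big(HL\sqrt{HSNK}+H^2S^2NL^2\Big).\qquad∎
$$

## C Proof of Proposition 1

**The instance.** The states are $s_1,s_+,s_-$. The states $s_\pm$ are absorbing. In them, both regular items have attraction probability $1$, with reward $1$ in $s_+$ and $0$ in $s_-$. The parameters in $s_1$ are as follows, with $\varepsilon\in(0,1/10]$ fixed below.

| Item | $q$ | $r$ | Next state |
|---|---|---|---|
| $a_1$ | $1/2$ | $0$ | $s_-$ |
| $a_2$ | $1$ | $1/2-\varepsilon$ | $s_-$ |
| $a_\bot$ | $1$ | $0$ | $s_+$ |

Showing $a_1$ in $s_1$ is worth $1/2$, and showing $a_2$ is worth $1/2-\varepsilon$. The optimistic value of showing $a_2$ is $\bar w_1(s_1,a_2)$, which is always at least $1/2-\varepsilon$.

Let $n:=\lceil L/(4\varepsilon^2)\rceil\ge25L$, and let $\hat q$ be the mean of the first $n$ pre-drawn click outcomes of $(s_1,a_1)$. Suppose that $\hat q\in[1/3,2/3]$, and consider any episode that starts with $n^q(s_1,a_1)=n$. All constants in $O(\cdot)$ below are absolute and independent of $\varepsilon$.

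**Values at step 2.** Each of $s_\pm$ has been visited at least $n/3$ times, always at step 2. There, a regular item has $\bar q=1$ and bonus $b:=b^p=2b^q=\min\{10L/n^p,2\}$. The algorithm shows an item with the larger bonus.

One of the two items has been shown at least $n/6$ times. At its last showing, both bonuses were thus at most $10L/(n/6-1)$, and these bonuses never increase. Therefore $\bar V_2=\min\{r+b,2\}$ and $\underline V_2=\max\{(1-b/2)(r-b),0\}$ are within $O(L/n)$ of $V_2^*$ at $s_\pm$.

**Values at step 1.** Transitions are deterministic, so the empirical variances in $b^p$ vanish. Both $n^p(s_1,a_1)$ and $n^p(s_1,a_\bot)$ are at least $n/3$. Hence
$$
\bar w_1(s_1,a_1)=O(L/n),\qquad\bar w_1(s_1,a_\bot)=1+O(L/n).
$$
Since $2\sqrt{\hat q(1-\hat q)}\ge0.9$ and $n\ge25L$, we also have $\bar q(s_1,a_1)\ge\hat q+0.9\sqrt{L/n}$. For an absolute constant $C\ge1$, the optimistic value of showing $a_1$ is therefore at most
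$$
1-\hat q-0.9\sqrt{L/n}+CL/n. \tag{9}
$$
This bound is the same in every episode under consideration.

**Linear regret.** Fix $\varepsilon:=1/(10C)$ and let $K\to\infty$. Then $\sqrt{L/n}\to2\varepsilon$, and $\hat q\to1/2$ in probability. So (9) converges in probability to
$$
1/2-1.8\varepsilon+4C\varepsilon^2=1/2-1.4\varepsilon<1/2-\varepsilon.
$$
With probability tending to one, $a_1$ is never shown in $s_1$ again once its count reaches $n$. On that event, $\mathcal R(K)\ge\varepsilon(K-n)$. Since $n=O(\varepsilon^{-2}\log(K/\delta))$, this is at least $\varepsilon K/2$ for large $K$. ∎
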